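# Oligopoly Dynamic Pricing with Impatient Sellers: A Collusion Threshold of One Half and the Cost of Unknown Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study repeated Bertrand competition among $N$ sellers with discount factor $\delta$, public prices and private sales. With equal costs and known demand, pure strategies sustain a profit only if $\delta\ge1-1/N$. We show that with mixed strategies the critical discount factor is $1/2$ for every $N$. No mediator, side payment or public randomization is needed. For unknown demand, we allow public randomization and require subgame perfection under every demand model. The threshold remains $1/2$ for sufficiently close costs and finitely many Lipschitz models with distinct demands at the lowest cost. For equal costs and any family of continuous demand models with monopoly profits bounded away from zero, we determine the maximal equilibrium profit as $N\to\infty$ with $\lambda=N(1-\delta)$ fixed. Under known demand and $\lambda\ge1$, it is the fraction $\lambda e^{1-\lambda}$ of the monopoly profit. Under unknown demand, regret can be made sublinear in $1/(1-\delta)$ when $\lambda\le1$. When $\lambda>1$ and the models' monopoly prices differ, worst-case regret is linear in every equilibrium.**

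***Index Terms*—Dynamic pricing, collusion, mixed strategies, ex post equilibrium, regret.**

## I. Introduction

### A. Collusion among Impatient Sellers

Zhai and Zhao [1] study sellers who compete in price while learning an unknown demand model from private sales. They ask which sellers will collude and how much profit is lost to learning. Their payoffs are long-run averages, so a one-time gain from undercutting has no value. We keep their market and their equilibrium notion, and let the sellers discount.

With known demand and equal costs, there is a standard answer [2]. A seller who undercuts takes the whole market once and gives up a share $1/N$ forever. Collusion therefore requires $\delta\ge1-1/N$. This condition is the usual argument that a large number of sellers ensures competition, and it is exact for pure strategies.

We obtain three results for mixed strategies.

1. **The threshold is $1/2$ (Theorem 1).** With known demand and equal costs, any number of sellers can all earn positive profit when $\delta>1/2$. When $\delta<1/2$, every equilibrium gives competitive payoffs, whatever the costs.
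2. **The threshold survives finite demand uncertainty (Theorem 2).** Suppose there are finitely many Lipschitz demand models, with distinct demands at the lowest cost. For every $N$ and $\delta>1/2$, all sellers can collude if their costs are close enough.
3. **The maximal profit in a crowded market (Theorem 3).** Suppose costs are equal, monopoly profits are bounded away from zero, and $N\to\infty$ with $\lambda=N(1-\delta)$ fixed. The best cartel earns what an informed monopolist would earn under a random price ceiling. The ceiling is common to all demand models, and learning cannot relax it. This produces a transition in regret at $\lambda=1$.

The last two results use public randomization. The profits in the first two are small when $N$ is large and $\delta$ is fixed. For equal costs, the upper bound in Theorem 3 shows that this is unavoidable.

### B. Related Work

The closest work is by Kawai, Nakabayashi and Ortner [3]. They show that a bidding ring can earn more if its designated winner randomizes its bid and hides it from the other members. We use their idea in Theorem 3. Ortner, Sugaya and Wolitzky [4] study randomized bids recommended by a mediator, and Bernheim and Madsen [5] study mixed pricing in asymmetric cartels. In Theorem 1, all sellers randomize independently, and the reward for standing aside is the leadership of the cartel. To our knowledge, the threshold $1/2$ for general $N$ is new.

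Our price distributions adapt the one-shot equilibria that exist when monopoly profit is unbounded [6], [7]. With bounded profit, their truncations are only approximate equilibria [8]. The calculation giving $\lambda e^{1-\lambda}$ parallels the one giving $2/e$ for coarse equilibria of first-price auctions [9].

Equilibria that hold in every state of nature are studied in [10]–[12], for a fixed set of players as $\delta\to1$. In our regimes, the gain from a single deviation stays comparable to a seller's entire future profit. We borrow three standard devices: continuation payoffs that support mixing [13], reports that do not affect the reporter's payoff [14], and discounted quotas [15].

## II. Preliminaries

A state $\omega\in\Omega$ is fixed and unknown. In each slot $t=0,1,\dots$, the $N\ge2$ players observe a public random number and choose actions simultaneously. They then observe all actions and their own private signals. A strategy is a measurable rule for randomizing on the basis of what the player has seen. It cannot depend on $\omega$.

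A *history* $h$ lists the observations of all players, including the current public random number. Given $h$, the current actions are independent and their distributions do not depend on $\omega$. The *value* $V_i^\omega(h)$ is player $i$'s expected sum of payoffs from $h$ onward, discounted by $\delta\in(0,1)$. The *average payoff* $U_i^\omega$ is $1-\delta$ times the expected initial value.

**Definition 1.** A strategy profile is an *equilibrium* if, for every history and every $\omega$, the continuation strategies form a Nash equilibrium in state $\omega$.

This is the subgame perfection of [1], with discounting. Our impossibility results concern this notion. They do not cover equilibria whose incentives depend on beliefs about $\omega$ or about other players' signals.

## III. Problem Formulation

We measure prices from the lowest marginal cost, so that $0=c_1\le c_2\le\dots\le c_N<p_u$. Seller $i$ posts a price in $[c_i,p_u]$. If the lowest price is $p$, the customer buys with probability $\rho_\omega(p)$ from a seller chosen uniformly among those posting $p$. That seller earns $p$ minus its cost. Each seller observes only its own sales.

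Define
$$r_\omega(p)=p\rho_\omega(p),\qquad \bar r_\omega(p)=\max_{q\le p}r_\omega(q),\qquad r_\omega^*=\bar r_\omega(p_u).$$
The *monopoly price* $p_\omega^*$ is the smallest maximizer of $r_\omega$. Throughout, each $\rho_\omega$ is continuous and nonincreasing, $\rho_\omega(0)>0$, and $p^*_\omega<p_u$.

The *competitive payoffs* are $d_1^\omega=\bar r_\omega(c_2)$ and $d_i^\omega=0$ for $i\ge2$. Seller 1 always wins at prices below $c_2$, and no seller can make a loss. Every equilibrium therefore satisfies $V_i^\omega(h)\ge d_i^\omega/(1-\delta)$.

Our constructions are trigger strategies. The public history determines a set of *permitted* prices for each seller. After any other price, the sellers forever repeat a one-shot equilibrium that is common to all models and has payoffs $d_i^\omega$. With equal costs, they all post $0$.

**Lemma 1.** Such a profile is an equilibrium if the following hold for every $i$, every $\omega$, and every history containing only permitted prices.

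- (a) All permitted prices give seller $i$ the same value $V_i^\omega$.
- (b) Every other price earns at most $V_i^\omega-\delta d_i^\omega/(1-\delta)$ in the current slot.

*Proof.* No one-slot deviation is profitable, even for a seller who knows $\omega$ and the whole history. Payoffs are bounded and discounted, so the one-shot deviation principle applies. ∎

## IV. Oligopoly Dynamic Pricing under Known Demand Model

In this section we omit $\omega$. We first describe a strategy called Rotating Leadership (RL) in terms of *levels*, which will be translated into prices. The lowest level wins.

Fix $\beta\in(1/2,1)$ and a top level $\bar z>0$, and let $n=N-1$. Choose $a\in(0,1)$ so small that, with $s=(1-a)^{n-1}$,
$$\theta:=\Big(1+na+\frac{1-\beta}{\beta s}\Big)^{-1}>1-\beta. \tag{1}$$
This is possible because $\theta\to\beta$ as $a\to0$. Put $x=a^n\bar z$. One seller is the *leader*, and the others are *followers*.

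- Each follower draws a level $Z$ with $\Pr(Z>z)=(x/z)^{1/n}$ for $x\le z\le\bar z$. With the remaining probability $a$ it *stands aside*, meaning $Z=\infty$. Its permitted levels are $(x,\bar z)\cup\{\infty\}$.
- The leader draws a level in $[x,\bar z]$ with $\Pr(Z>z)=\theta(x/z)^{1/n}$ for $x\le z<\bar z$. This distribution has atoms at both endpoints. All of $[x,\bar z]$ is permitted.
- If exactly one follower stands aside, it becomes the next leader. Otherwise the leader is unchanged.

Let $w(z)$ be the probability of winning at a permitted finite level $z$. Ties have probability zero, and multiplying the rivals' tail probabilities gives
$$zw(z)=x\ \text{ for the leader},\qquad zw(z)=\theta x\ \text{ for a follower}. \tag{2}$$
Standing aside never wins. For every seller and every $z\in[0,\bar z]$, we also have
$$z\Pr(\text{all rival levels are at least }z)\le x. \tag{3}$$

Set $v_F=\theta x/(1-\beta)$ and $v_L=v_F+\theta x/(\beta s)$. By (1), $v_L>v_F>x$, and substitution gives
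$$\begin{aligned}
v_F&=\theta x+\beta v_F,\\
v_F&=\beta\,[\,s v_L+(1-s)v_F\,],\\
v_L&=x+\beta\,[\,v_L-nas(v_L-v_F)\,].
\end{aligned}\tag{4}$$
These are the value equations of an active follower, a follower who stands aside, and the leader. Here $s$ is the probability that no other follower stands aside, and $nas$ is the probability that the leader is replaced.

Only a seller who stands aside needs a reward. When $a$ is small, two sellers rarely claim it together, so one reward can motivate any number of sellers.

**Theorem 1.** Let the demand model be known and let $N\ge2$.

- (i) If costs are equal and $\delta>1/2$, there is an equilibrium in which every seller has positive payoff. It uses neither sales nor public randomization.
- (ii) If $\delta<1/2$, then for arbitrary costs every equilibrium has $U_i=d_i$ for all $i$.

In particular, the theorem applies to subgame-perfect equilibria of the usual repeated game, in which only prices are observed and tied sellers split the demand.

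*Proof of (i).* Use RL with $\beta=\delta$ and $\bar z=r^*$. Post level $z$ as the smallest price $p(z)$ with $r(p(z))=z$, and stand aside by posting $p_u$. The map $p(\cdot)$ is strictly increasing and $p(\bar z)<p_u$, so prices are ordered as levels are. By (2) and (4), all permitted prices give the leader $v_L$ and a follower $v_F$.

For any price $p$, the inequality $p(z)\ge p$ implies $z\ge r(p)$. By (3), posting $p$ therefore earns at most $x<v_F$. Lemma 1 applies. ∎

*Proof of (ii).* Fix an equilibrium. Let $e_i(h)=V_i(h)-d_i/(1-\delta)\ge0$. Let $E<\infty$ be the supremum of $e_1$ and $e_2$ over all histories. We show that $E\le2\delta E$.

Fix a history. Let $F_i$ be the distribution of seller $i$'s price $p_i$. Let $\pi_i(p)$ be its expected current profit at price $p$, and put $m_i=\sup_p\pi_i(p)$. For $i\in\{1,2\}$, optimality gives
$$m_i-d_i\le e_i\le\pi_i(p)-d_i+\delta E\qquad\text{for }F_i\text{-almost every }p. \tag{5}$$

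*The lowest prices.* Let $\{i,j\}=\{1,2\}$. We claim that
$$e_i\le m_j+\delta E. \tag{6}$$
Let $A(p)$ be the probability that sellers $3,\dots,N$ all post at least $p$. Then
$$\pi_i(p)-d_i\le(p-c_i)\rho(p)A(p)-d_i\le(p-c_j)^+\rho(p)A(p).$$
For $i=2$, the last inequality follows from $c_1\le c_2$. For $i=1$, it follows from $\min(p,c_2)\rho(p)\le d_1$.

By slightly undercutting $p$ when $p>c_j$, seller $j$ obtains
$$m_j\ge(p-c_j)^+\rho(p)A(p)\Pr(p_i\ge p).$$
Among the prices satisfying (5), we can make $\Pr(p_i\ge p)$ arbitrarily close to $1$. This proves (6).

*The highest prices.* Suppose that, for some $j\in\{1,2\}$, the essential infimum of $\pi_j$ under $F_j$ is zero. Then (5) gives $m_j\le\delta E$ and $e_j\le\delta E$. By (6), $e_i\le2\delta E$.

Otherwise both essential infima are positive. The supports of $F_1$ and $F_2$ must then have the same maximum $t$, since a price above the rival's support earns zero. Both distributions must also have an atom at $t$. Indeed, if $F_j$ had none, then $\pi_i(p)\le p_u\Pr(p_j\ge p)$ would vanish at $t$ and tend to zero as $p\uparrow t$.

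Thus (5) holds at $t$, and $\pi_i(t)>0$ for $i=1,2$. At price $t$, seller $i$ wins only in a tie, so undercutting shows that $m_i\ge2\pi_i(t)$. Now (5) gives
$$m_i-d_i\le e_i\le m_i/2-d_i+\delta E.$$
Hence $m_i\le2\delta E$ and $e_i\le2\delta E$ for $i=1,2$.

In both cases $\max(e_1,e_2)\le2\delta E$. Taking the supremum over histories gives $E=0$.

Finally, suppose a seller $k\ge3$ has positive expected current profit at some history. Then some $p>c_2$ with $\rho(p)>0$ lies below all posted prices with positive probability. Seller 2 could earn a profit at $p$, contradicting $e_2=0$. ∎

## V. Oligopoly Dynamic Pricing under Unknown Demand Model

### A. The Threshold

A seller who randomizes must now be indifferent under every demand model. RL does not provide this, because the ratio of the profits at two prices depends on the model. We correct the difference by a refund based on a rival's private sales.

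Let $|\Omega|=M<\infty$ and $\delta>1/2$. Choose $\eta\in(0,1)$ such that
$$\beta=\delta(1-\eta+\eta\delta^{M+1})>1/2,$$
and fix $a$ satisfying (1). For small $x>0$, put $\bar z=x/a^n$, $y=x^{3/2}$ and $\gamma=x^2$. Assume $c_N\le\gamma$.

Each *round* begins with one RL slot. Level $z$ is posted as the price $z$, and standing aside as $\bar z+x^2$. With probability $\eta$, a refund phase follows. It is held for a seller $i$ drawn publicly and uniformly. The next seller in cyclic order is the *auditor*.

1. For $M-1$ slots, the auditor posts $\gamma$ and the others post $2\gamma$.
2. The auditor declares its number $k$ of sales in those slots by posting $(1+(k+1)/M)\gamma$. All $M$ such prices are permitted. The others post $\gamma$.
3. According to a public draw, seller $i$ posts $y$ with probability $f_k$ and $\gamma$ otherwise. The others post $2y$.

The numbers $f_0,\dots,f_{M-1}$ depend on seller $i$ and on its role and price in the RL slot. They are chosen in the proof.

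**Theorem 2.** Let $\Omega$ be finite, let each $\rho_\omega$ be Lipschitz, and let the numbers $\rho_\omega(0)$ be distinct. For every $N\ge2$ and $\delta>1/2$, there are $\gamma,\kappa>0$ such that, whenever $c_N\le\gamma$, some equilibrium satisfies
$$U_i^\omega\ge d_i^\omega+\kappa\qquad\text{for all }i\text{ and }\omega.$$
For $\delta<1/2$, every equilibrium has $U_i^\omega=d_i^\omega$.

*Proof.* The last statement is Theorem 1(ii), applied to each model. For the first, let $x\to0$. All estimates below are uniform over cost vectors with $c_N\le\gamma$.

*Punishment.* Following [16], seller 1 posts $c_2$, seller 2 randomizes uniformly on $[c_2,2c_2]$, and the others post $p_u$. If $c_2=0$, this is clearly a one-shot equilibrium. Suppose $c_2>0$. For small $\gamma$, the Lipschitz condition and $\rho_\omega(0)>0$ make each $r_\omega$ increasing on $[0,\gamma]$. Seller 1 thus earns $d_1^\omega$ and cannot gain by lowering its price. Raising it by $u\le c_2$ earns at most $(c_2+u)(1-u/c_2)\rho_\omega(c_2)\le d_1^\omega$. No other seller can earn a profit. This is therefore a one-shot equilibrium in every model, and $d_i^\omega\le x^2$.

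*Refunds.* The auditor declares $k$ with probability
$$b_{\omega k}=\binom{M-1}{k}\rho_\omega(\gamma)^k(1-\rho_\omega(\gamma))^{M-1-k}.$$
At $\gamma=0$ this $M\times M$ matrix is invertible. A nonzero null vector would give a nonzero polynomial of degree at most $M-1$ with the $M$ distinct roots $\rho_\omega(0)$. The inverse therefore stays bounded as $x\to0$.

In step 3, posting $y$ instead of $\gamma$ raises seller $i$'s profit by
$$u_{i\omega}=(y-c_i)\rho_\omega(y)-(\gamma-c_i)\rho_\omega(\gamma)=y\rho_\omega(0)(1+o(1)).$$
If seller $i$ stood aside, set all $f_k=1/2$. If it used level $z$, solve
$$\frac{\eta\delta^{M+1}}{N}\,u_{i\omega}\sum_k b_{\omega k}\Big(f_k-\frac12\Big)
=w(z)\big[z\rho_\omega(0)-(z-c_i)\rho_\omega(z)\big],\qquad\omega\in\Omega. \tag{7}$$
The right side is $O(x^2)$. Hence $f_k=1/2+O(\sqrt x)$, which is a valid probability for small $x$.

*Indifference.* By (7), seller $i$'s expected discounted profit in a round is $\rho_\omega(0)zw(z)+C_{i\omega}$ if it uses level $z$, and $C_{i\omega}$ if it stands aside. The constant $C_{i\omega}\ge0$ does not depend on the roles or prices in the RL slot.

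The length of a round is independent of those prices, and its expected discount factor is $\beta$. By (2) and (4), every permitted price gives a follower the value
$$\rho_\omega(0)v_F+C_{i\omega}/(1-\beta).$$
The same holds for the leader with $v_L$ in place of $v_F$. The only other choice among permitted prices is the auditor's declaration, which affects only seller $i$'s profit. Condition (a) of Lemma 1 follows.

*Deterrence.* In an RL slot, a price up to $\bar z$ earns at most $\rho_\omega(0)x$ by (3). Only the leader can win at a higher price, and it earns at most $\rho_\omega(0)(\bar z+x^2)a^n=\rho_\omega(0)x+O(x^2)$. Every value is at least $\rho_\omega(0)v_F$, and $v_F/x$ is a constant greater than $1$.

In a refund phase, any price earns at most $2y=o(x)$, while every value is at least $\delta^{M+1}\rho_\omega(0)x$. Since $d_i^\omega\le x^2$, condition (b) holds in all slots for small $x$.

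Fix such an $x$, small enough that $\kappa=(1-\delta)x\min_\omega\rho_\omega(0)-x^2$ is positive. ∎

### B. The Maximal Profit

From now on costs are equal, $\Omega$ may be infinite, and $\lambda=N(1-\delta)$.

A *ceiling* is a random price $P\in[0,p_u]$. Write $G(p)=\Pr(P>p)$ and define
$$B_\omega(P)=\mathbb E\,\bar r_\omega(P),\qquad D_\omega(P)=\sup_p r_\omega(p)G(p).$$
The first quantity is the profit of an informed monopolist who may not price above $P$. The second is the most a rival can earn by undercutting $P$ without seeing it.

**Definition 2.** A ceiling is *enforceable* if $\lambda D_\omega(P)\le B_\omega(P)$ for every $\omega$.

The zero ceiling is enforceable. A pointwise supremum of tail functions $G$ is nonincreasing and right-continuous, so it defines a ceiling. Taking this supremum replaces $D_\omega$ by the supremum of its values and does not decrease $B_\omega$. There is therefore a stochastically largest enforceable ceiling $P_\lambda$. Put
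$$\Pi_\omega(\lambda)=B_\omega(P_\lambda).$$

We approach this profit with a strategy called Learning under a Random Ceiling (LRC). Its parameters are a ceiling $P'$, a grid $0=q_0<\dots<q_K<p_u$, a probability $w_0\in(0,1)$, and integers $m,L,T$. Let $\mathcal G$ be the compact set of distributions on the grid that are stochastically at most $P'$. Put $S=L+\lceil4L/w_0\rceil+K+1$.

Time is divided into epochs of length $l=mK+1+T$. Each epoch begins with a uniform public draw of $T+3$ distinct sellers: an *observer*, two *guards*, and an ordered list of $T$ *dealers*. Sellers without an instruction post $p_u$.

In a *guarded slot* of weight $w\le w_0$, one seller posts a prescribed grid price $q$. Each guard independently posts $p_u$ with probability $\sqrt w$ and $0$ otherwise. That seller earns $wr_\omega(q)$ in expectation, and all others earn zero. No deviation earns more than $p_u\sqrt{w_0}$, because the deviator faces at least one guard.

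An epoch has three phases.

1. **Learning.** The observer receives $m$ guarded slots of weight $w_0$ at each of $q_1,\dots,q_K$.
2. **Declaration.** The observer announces its sales counts $n_1,\dots,n_K$ by posting one of finitely many code prices, all of which are permitted. The others post $0$. A fixed rule selects $g\in\mathcal G$ maximizing $\sum_{k\ge1}g_k\hat r_k$, where $\hat r_k=q_kn_k/(mw_0)$.
3. **Selling.** During the last $T$ slots, successive dealers each serve one *term*. A new term starts whenever the previous one has ended and at least $S$ slots remain. In unused slots, everyone posts $0$.

A term has quotas $Q_k=\lceil Lg_k+L^{2/3}\rceil$ and accounts $X_k$, initially zero, for $k=0,\dots,K$. Number its slots $t=0,1,\dots$

The term opens with *free slots*. In each, the dealer privately draws its price from $g$, and all grid prices are permitted. Posting $q_k$ adds $\delta^t$ to $X_k$. The free slots end after $L$ draws, or as soon as some $q_k$ has been posted $Q_k$ times.

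The accounts are then settled one at a time. While $X_k<Q_k$, the dealer receives a guarded slot at $q_k$ of weight
$$w=\min\{w_0,(Q_k-X_k)/\delta^t\},$$
and $\delta^tw$ is added to $X_k$.

**Theorem 3.** Let costs be equal.

- (i) For all $N$ and $\delta$, every equilibrium satisfies $\sum_iU_i^\omega\le\Pi_\omega(\lambda)$ for every $\omega$.
- (ii) Suppose $\inf_\omega r_\omega^*>0$, and fix $\lambda,\varepsilon>0$. For all sufficiently large $N$ and $\delta=1-\lambda/N$, LRC with suitable parameters is an equilibrium. It gives the sellers equal payoffs, and $\sum_iU_i^\omega\ge\Pi_\omega(\lambda)-\varepsilon$ for every $\omega$.

*Proof of (i).* Let $G_h$ be the tail function of the lowest price at history $h$. Let $P$ be the ceiling with tail $\sup_hG_h$, which does not depend on $\omega$.

At every history, the total expected current profit is at most $B_\omega(P)$. Hence $\sum_iV_i^\omega(h)\le B_\omega(P)/(1-\delta)$. Each seller can secure $r_\omega(p)G_h(p)$ by posting $p$, so
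$$Nr_\omega(p)G_h(p)\le B_\omega(P)/(1-\delta).$$
Taking suprema over $h$ and $p$ shows that $P$ is enforceable. Therefore $\sum_iU_i^\omega\le B_\omega(P)\le\Pi_\omega(\lambda)$. ∎

*Proof of (ii).* Write $\Pi_\omega=\Pi_\omega(\lambda)$. All parameters will be independent of $N$ and $\omega$.

*Step 1: a ceiling with slack.* Put $\alpha=\inf_\omega r_\omega^*/p_u>0$. Monotonicity of demand gives $\alpha p\le\bar r_\omega(p)\le p$.

The ceiling with tail $\min(1,u/p)$ on $(0,p_u)$ has $D_\omega\le u$ and $B_\omega\ge\alpha u(1+\ln(p_u/u))$. It is enforceable for small $u>0$. Thus $\inf_\omega\Pi_\omega>0$.

Choose $\tau\in(0,1)$ with $(1-\tau)p_u\le\varepsilon$. Then choose $\zeta\in(0,p_u)$ with $\lambda\zeta\le\tau\inf_\omega\Pi_\omega$. Let $P'$ equal $P_\lambda$ with probability $\tau$ and $\zeta$ otherwise, and put $\xi=(1-\tau)\alpha\zeta>0$. Then
$$\lambda D_\omega(P')\le\tau\Pi_\omega,\qquad B_\omega(P')\ge\tau\Pi_\omega+\xi. \tag{8}$$
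For the first inequality, a price below $\zeta$ earns at most $\zeta$, and at all other prices the tail of $P'$ is $\tau$ times that of $P_\lambda$.

Choose $w_0$ with $p_u\sqrt{w_0}\le\xi/(4\lambda)$. Fix a small $\eta\in(0,\xi/(4\lambda)]$. Take a grid whose gaps, including $p_u-q_K$, are at most $\eta$.

*Step 2: learning.* Rounding a price down to the grid loses at most $\eta$ in profit. Choosing the best grid price not exceeding $P'$ thus gives a member of $\mathcal G$ with profit at least $B_\omega(P')-\eta$.

Each $\hat r_k$ is unbiased for $r_\omega(q_k)$, with standard deviation at most $p_u/(w_0\sqrt m)$. Choose $m$ so that $Kp_u/(w_0\sqrt m)\le\eta$. The expected largest estimation error is then at most $\eta$, and the selected $g$ satisfies
$$\mathbb E\sum_kg_kr_\omega(q_k)\ge B_\omega(P')-3\eta. \tag{9}$$

*Step 3: profit.* Take $L$ large enough that $\sum_kQ_k\le2L$ for every $g$. We will take $N$ last, so we may assume $\delta^l\ge1/2$ and $L(1-\delta^L)\le1$.

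The free slots leave $X_k\le Q_k$. Every settlement slot, except the last for each $k$, adds at least $w_0/2$ to an account. A term therefore lasts at most $S$ slots. Whatever permitted prices the dealer chooses, its expected profit, discounted to the start of the term, is exactly
$$\sum_kQ_kr_\omega(q_k). \tag{10}$$

By Chebyshev's inequality, the free slots end early with probability $O(L^{-1/3})$, uniformly in $g$. Otherwise they leave $\sum_kX_k\ge L-1$, and settlement takes $O(L^{2/3})$ slots. Since $S=O(L)$, the expected length of a term is at most $(1+\eta)L$ for large $L$.

Given $g$, the term lengths are independent and identically distributed, and terms continue until their total length exceeds $T-S$. By Wald's identity, the expected number of terms is at least $(T-S)/((1+\eta)L)$. Epochs are identically distributed, so (9), (10) and $Q_k\ge Lg_k$ give
$$\sum_iU_i^\omega\ge\frac{\delta^l(T-S)}{(1+\eta)l}\big(B_\omega(P')-3\eta\big).$$
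Take $\eta$ small, then $m$ and $L$ as above, then $T$ large, and finally $N$ large. Since $B_\omega\le p_u$, (8) yields, uniformly in $\omega$,
$$\sum_iU_i^\omega\ge\tau\Pi_\omega+\xi/2\ge\Pi_\omega-\varepsilon. \tag{11}$$
Payoffs are equal because roles are drawn uniformly.

*Step 4: incentives.* Epochs have fixed length and restart independently. A seller's choice among permitted prices can therefore affect its profit only in the current epoch. A guard earns zero in that epoch. The observer earns zero from the declaration onward. A dealer earns (10) in its only term. Condition (a) of Lemma 1 holds.

At any history before punishment, the later epochs are worth at least
$$\frac{\delta^l}{\lambda}\sum_iU_i^\omega\ \ge\ D_\omega(P')+\frac{\xi}{4\lambda} \tag{12}$$
to each seller. The inequality follows from (8) and (11) for large $N$.

In a guarded slot, a deviation earns at most $p_u\sqrt{w_0}\le\xi/(4\lambda)$. In declaration slots and unused slots, it earns zero. In a free slot, a seller other than the dealer earns at most $r_\omega(p)\Pr(P'\ge p)$ at price $p$, whatever $g$ was selected. By continuity of $r_\omega$, this is at most $D_\omega(P')$.

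Finally, an off-grid price earns the dealer at most $\eta$ more than a permitted price, and forfeits (12). Condition (b) holds in every case. ∎

### C. Regret

Let $\psi(\lambda)=1$ for $\lambda\le1$ and $\psi(\lambda)=\lambda e^{1-\lambda}$ for $\lambda\ge1$. Part (i) below identifies $\psi(\lambda)r_\omega^*$ as the benchmark under known demand. Following [1], we define regret as the total profit lost relative to that benchmark:
$$R^\omega=\frac{\psi(\lambda)r_\omega^*-\sum_iU_i^\omega}{1-\delta}.$$

**Corollary 1.** Let costs be equal.

- (i) If $\Omega=\{\omega\}$, then $\Pi_\omega(\lambda)=\psi(\lambda)r_\omega^*$.
- (ii) If $\lambda\le1$ is fixed and $\inf_\omega r^*_\omega>0$, there are equilibria with $\sup_\omega R^\omega=o(1/(1-\delta))$ as $N\to\infty$.
- (iii) If $\lambda>1$ and $p^*_{\omega'}<p^*_\omega$ for some $\omega'\in\Omega$, every equilibrium has $R^\omega\ge C/(1-\delta)$. The constant $C>0$ depends only on $\lambda$ and the two models.
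- (iv) If $\inf_\omega p_\omega^*=0$ and $\delta<1-1/N$, every equilibrium gives zero profit in every model.

*Proof.* For $\lambda\le1$, the constant ceiling $p_u$ is enforceable. This proves (i) in that range and, with Theorem 3, proves (ii). Now let $\lambda>1$, and let $P$ be enforceable with tail $G$.

(i) Omit $\omega$ and use $p(z)$ from Section IV. Since $\bar r(P)>z$ implies $P>p(z)$,
$$\Pr(\bar r(P)>z)\le\min(1,D/z),\qquad 0<z<r^*. \tag{13}$$
If $D=0$, then $B=0$. Otherwise, integration gives $\lambda D\le B\le D(1+\ln(r^*/D))$. Hence
$$D\le e^{1-\lambda}r^*. \tag{14}$$
The bound on $B$ is increasing in $D\le r^*$, so $B\le\lambda e^{1-\lambda}r^*$. Equality holds for the enforceable ceiling $P=p(Z)$, where $Z\le r^*$ has tail $\min(1,e^{1-\lambda}r^*/z)$ for $z<r^*$.

(iii) Applying (14) to $\omega'$ gives $G(p^*_{\omega'})\le e^{1-\lambda}$. Let $u=\bar r_\omega(p^*_{\omega'})/r_\omega^*<1$. For $z\ge ur_\omega^*$, we then have $\Pr(\bar r_\omega(P)>z)\le e^{1-\lambda}$. Using (13) and (14) for smaller $z$ and integrating,
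$$\psi(\lambda)r_\omega^*-B_\omega(P)\ge r_\omega^*\int_u^1\Big[\min\Big(1,\frac{e^{1-\lambda}}{v}\Big)-e^{1-\lambda}\Big]dv>0.$$
Apply Theorem 3(i).

(iv) Enforceability gives $\lambda r_\omega^*G(p_\omega^*)\le B_\omega(P)\le r_\omega^*G(0)$. Divide by $r_\omega^*$ and let $p_\omega^*\to0$. Right-continuity gives $\lambda G(0)\le G(0)$, so $P=0$. Apply Theorem 3(i) again. ∎

Part (iv) shows that Theorem 2 does not extend to all infinite families. Enough uncertainty about demand makes the classical condition necessary again.

## VI. Numerical Example

Take three equal-cost sellers with known demand and $\delta=0.6$. Pure strategies yield no profit, since $\delta<2/3$. RL with $a=1/4$ has $x=r^*/16$ and $\theta=18/43>0.4$, so (1) holds. The total average profit is
$$(1-\delta)(v_L+2v_F)=\tfrac{35}{344}\,r^*,$$
or about 10% of the monopoly profit.

For unknown demand, take $p_u=5$ and $\rho_v(p)=\frac12\min(1,v^2/p^2)$ with $v\in[1,4]$. Then $\bar r_v(p)=\frac12\min(p,v)$, and $B_v=I(v)/2$ where $I(v)=\int_0^vG(p)\,dp$.

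Let $\lambda\ge1$. Enforceability gives $\lambda vG(v)\le I(v)$, and Corollary 1(i) gives $I(1)\le\psi(\lambda)$. Grönwall's inequality then gives $I(v)\le\psi(\lambda)v^{1/\lambda}$. Equality is attained by the enforceable ceiling with tail $\min(1,e^{1-\lambda}/p)$ on $(0,1]$, tail $e^{1-\lambda}p^{1/\lambda-1}$ on $[1,4)$, and no mass above $4$. Thus
$$\Pi_v(\lambda)/r_v^*=\lambda e^{1-\lambda}v^{1/\lambda-1}.$$

The table shows the limiting maximal profit as a fraction of the monopoly profit.

| $\lambda=N(1-\delta)$ | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| Known demand, pure strategies | 1 | 0 | 0 | 0 |
| Known demand, mixed strategies | 1 | 0.91 | 0.74 | 0.41 |
| Unknown demand, true model $v=4$ | 1 | 0.57 | 0.37 | 0.16 |

## VII. Conclusion

With equal costs and known demand, the number of sellers limits how much a cartel can earn, but the critical discount factor is $1/2$ for every number of sellers. The same threshold holds for finitely many Lipschitz demand models that differ at cost, provided the sellers' costs are close. In crowded equal-cost markets, equilibrium under every model imposes a common random price ceiling, which can cause linear regret however well the sellers learn.

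We have not treated the boundary case $\delta=1/2$. The exact maximal profit for finite $N$, and the analogue of Theorem 3 for unequal costs, remain open.
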